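# A Short Derivation of the Optimal Boundary Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidorenko and Riedel determined the boundary kernel of order $(q,q+2)$ which minimizes the leading order square error on a fixed support, in the continuum limit. We give a short proof of their formula. The moment conditions and the bias are written as one identity for polynomials, and this identity is applied three times. No series expansion, linear system or evaluation of the optimal halfwidth is needed. In the same setting, the argument gives a closed form for every order $(q,p)$ with $p-q$ even.

## §1. Introduction

We consider kernel estimates of the $q$th derivative of a log-spectral density, $\theta(f)$, near a discontinuity, where only the data on one side can be used. The problem is to find the kernel on a given support with the smallest leading order expected asymptotic square error (EASE). For kernels of order $(q,q+2)$ in the continuum limit, the solution is the first theorem of Sidorenko and Riedel [1, Sec. 5]. Our aim is a simpler proof of that theorem. As in its statement, the leading order EASE is taken as the loss; we do not revisit the multitaper approximations which motivate it.

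The only earlier derivation of the formula that we know is the one outlined in [1] and carried out in [2]. It expands an arbitrary kernel in a Legendre series, tabulates the moments of the Legendre polynomials, and solves a triangular system. It then evaluates the optimal halfwidth and the risk explicitly, and minimizes over the free coefficients.

We replace these calculations by three substitutions in Eq. (3) below. The main shortcut is that one integration by parts turns the halfwidth formula into the same ratio that occurs in the optimality condition, so the constants cancel without being computed.

The tools are classical. Berlinet [3] treats kernels through their action on polynomials and proves optimality results by projection. Completing the square about a polynomial candidate is the familiar argument for the parabolic kernel, going back to Hodges and Lehmann [4]. Riedel [5, App. B] treats the squared bias as a rank one perturbation of the variance, using Lagrange multipliers. No result of these papers is assumed. Section 2 fixes the notation, and Sec. 3 contains the whole proof.

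## §2. Moment conditions and expected error

Let the support be $[f_{disc},f_{disc}+2h]$, with center $\bar f=f_{disc}+h$. The estimate at $f$ is

$$
\widehat{\partial_f^q\theta}(f)=\frac1{h^{q+1}}\int\kappa\Big(\frac{f'-\bar f}{h}\Big)\,\hat\theta(f')\,df' ,
$$

where $\kappa\in L^2[-1,1]$ is real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of this space. The standardized estimation point is $t=(f-\bar f)/h$, so the boundary region is $-1\le t\le0$. (The standardized variables of [1] must be measured from $\bar f$, as their stated ranges and [2] show.)

For integers $p>q\ge0$, the kernel has *order $(q,p)$ at $t$* if $\langle\kappa,(z-t)^m\rangle=q!\,\delta_{mq}$ for $0\le m<p$. Its bias coefficient is $B_t(\kappa)=\langle\kappa,(z-t)^p\rangle/p!$. With $N$ observations, the leading order EASE is

$$
\frac{\sigma^2\|\kappa\|^2}{Nh^{2q+1}}+\big(\theta^{(p)}(f)\,h^{p-q}B_t(\kappa)\big)^2
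=\frac{\sigma^2}{Nh^{2q+1}}\,R(\kappa),
\qquad R(\kappa)\equiv\|\kappa\|^2+\mu B_t(\kappa)^2, \tag{1}
$$

where $\mu=N\theta^{(p)}(f)^2h^{2p+1}/\sigma^2$. The value of the variance constant $\sigma^2>0$ plays no role.

Let $P_j$ be the Legendre polynomials and $\gamma_q=\frac12\prod_{i=1}^q(2i+1)$. For $p=q+2$, the *interior kernel* is $\kappa_0=\gamma_q(P_q-P_p)$ [2, 6]. The reference halfwidth, $h_0$, is given by [1, Eq. (9)] for this kernel:

$$
h_0^{2p+1}=\frac{2q+1}{2(p-q)}\,\frac{\sigma^2\|\kappa_0\|^2}{N\theta^{(p)}(f)^2B_0(\kappa_0)^2}.
$$

We set $\beta=h/h_0$, with $\beta=0$ if $\theta^{(p)}(f)=0$. Thus

$$
\mu=\beta^{2p+1}\,\frac{2q+1}{2(p-q)}\,\frac{\|\kappa_0\|^2}{B_0(\kappa_0)^2}. \tag{2}
$$

By Taylor's formula about $t$, every kernel of order $(q,p)$ at $t$ satisfies

$$
\langle\kappa,r\rangle=r^{(q)}(t)+B_t(\kappa)\,r^{(p)}
\qquad\text{for all polynomials } r \text{ with }\deg r\le p. \tag{3}
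$$

Here $r^{(p)}$ is a constant. Conversely, if $\langle\kappa,r\rangle=r^{(q)}(t)$ on a basis of the polynomials of degree less than $p$, then $\kappa$ has order $(q,p)$ at $t$.

We use three standard facts: $\langle P_i,P_j\rangle=2\delta_{ij}/(2j+1)$, $P_j(\pm1)=(\pm1)^j$, and Rodrigues' formula, $P_j=(2^jj!)^{-1}\partial_z^j(z^2-1)^j$.

## §3. The optimal boundary kernel

In this section, $p=q+2$ and $d\equiv(2q+3)t^2-1$.

**First substitution: $r=P_j$.** The two leading terms in Rodrigues' formula give

$$
P_q^{(q)}(t)=\frac{2\gamma_q}{2q+1},\qquad P_{q+1}^{(q)}(t)=2\gamma_qt,\qquad P_p^{(q)}(t)=\gamma_qd. \tag{4}
$$

Hence, for every real $b$, the polynomial

$$
g=\gamma_q\big[P_q+(2q+3)\,t\,P_{q+1}+b\,P_p\big]
$$

satisfies $\langle g,P_j\rangle=P_j^{(q)}(t)$ for $j<p$, and so has order $(q,p)$ at $t$. Taking $r=P_p$ in (3) gives $B_t(g)P_p^{(p)}=\gamma_q\big(\frac{2b}{2q+5}-d\big)$. The interior kernel is the case $t=0$, $b=d=-1$. Therefore $B_0(\kappa_0)\ne0$, and

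$$
\frac{g^{(p)}}{\kappa_0^{(p)}}=-b,\qquad
\frac{B_t(g)}{B_0(\kappa_0)}=\frac{2b-(2q+5)d}{2q+3}. \tag{5}
$$

**Second substitution: $r=z\kappa_0'-q\kappa_0$.** This polynomial has $r^{(q)}(0)=0$ and $r^{(p)}=(p-q)\kappa_0^{(p)}$. Since $\kappa_0(\pm1)=0$, integration by parts gives $\langle\kappa_0,z\kappa_0'\rangle=-\frac12\|\kappa_0\|^2$. Equation (3) for $\kappa_0$ now reads

$$
-\big(q+\tfrac12\big)\|\kappa_0\|^2=(p-q)\,B_0(\kappa_0)\,\kappa_0^{(p)}, \tag{6}
$$

and (2) becomes

$$
\mu=-\beta^{2p+1}\,\kappa_0^{(p)}\big/B_0(\kappa_0). \tag{7}
$$

The third substitution, $r=g$, proves the theorem.

**Theorem 1** (Sidorenko and Riedel). *Let $q\ge0$, $p=q+2$, $h>0$, and let $t$ be real. Among all kernels in $L^2[-1,1]$ of order $(q,p)$ at $t$, the leading order EASE (1) has the unique minimizer*

$$
g(z)=\gamma_q\left[P_q(z)+(2q+3)\,t\,P_{q+1}(z)
+\frac{(2q+3)t^2-1}{\dfrac{2q+3}{(2q+5)\beta^{2q+5}}+\dfrac2{2q+5}}\,P_{q+2}(z)\right].
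$$

*For $\beta=0$, the last coefficient is read as zero.*

**Proof.** Let $\kappa$ be any kernel of order $(q,p)$ at $t$, and put $\delta=B_t(\kappa)-B_t(g)$. Apply (3) with $r=g$ to both $\kappa$ and $g$, and subtract: $\langle\kappa-g,g\rangle=\delta\,g^{(p)}$. Expanding the two squares in $R$ then gives

$$
R(\kappa)-R(g)=\|\kappa-g\|^2+\mu\delta^2+2\delta\,\big[g^{(p)}+\mu B_t(g)\big]. \tag{8}
$$

By (5) and (7), the bracket equals

$$
-\kappa_0^{(p)}\Big(b+\beta^{2q+5}\,\frac{2b-(2q+5)d}{2q+3}\Big).
$$

It vanishes for $b=(2q+5)\beta^{2q+5}d\big/(2q+3+2\beta^{2q+5})$, which is the stated coefficient. For this $b$, Eq. (8) gives $R(\kappa)\ge R(g)+\|\kappa-g\|^2$. ∎

## §4. Special cases and linear weighting

We keep $p=q+2$ and recover the consequences drawn in [1]. Because the bracket in (8) vanishes, Eq. (3) also gives the value of the minimum:

$$
R(g)=g^{(q)}(t)+B_t(g)\big[g^{(p)}+\mu B_t(g)\big]=g^{(q)}(t).
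$$

For $h=h_0$, we have $b=d$, and (4) yields

$$
R(g)=\gamma_q^2\,\frac{2q+3}{2q+1}\,\big[1+(2q+1)(2q+3)\,t^4\big].
$$

At the touch point, $t=0$, the optimal kernel is $\kappa_0$. At the discontinuity, $t=-1$, it is $\gamma_q[P_q-(2q+3)P_{q+1}+(2q+2)P_{q+2}]$. With the other parameters fixed, the EASE there is $1+(2q+1)(2q+3)=4(q+1)^2$ times the interior value.

The last theorem of [1] describes these kernels as local polynomial regressions. For related endpoint results, see Cheng, Fan and Marron [7].

**Corollary** (Sidorenko and Riedel). *Let $p=q+2$, $h=h_0$ and $-1\le t\le0$. The optimal kernel is the equivalent kernel of polynomial regression of degree $p-1$ with a weight $w$ that is linear (possibly constant) and positive on $(-1,1)$. For $t=-1$, one may take $w=1-z$. For $q=0$ and $t>-1$, one may take $w=1-t^2+\big(t+\sqrt{1-3t^2+3t^4}\big)z$.*

**Proof.** We have

$$
g(1)=\gamma_q(2q+3)\,t(t+1)\le0,\qquad(-1)^qg(-1)=\gamma_q(2q+3)\,t(t-1)\ge0 .
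$$

So $g$ has a root in $[1,\infty)$ if $d>0$, and a root in $(-\infty,-1]$ if $d<0$. If $d=0$, then $\deg g<p$. In each case $g=wQ$, with $w$ linear and positive on $(-1,1)$, and $\deg Q<p$.

Let $\hat r$ be the $w$-weighted least squares fit of degree less than $p$ to data $y\in L^2[-1,1]$. The normal equations and (3) give

$$
\langle g,y\rangle=\langle wQ,y\rangle=\langle wQ,\hat r\rangle=\hat r^{(q)}(t),
$$

which is the asserted equivalence.

For $t=-1$, we have $g(1)=0$. For $q=0$ and $t>-1$, direct multiplication gives $(1-t^2)g=\frac34w_+w_-$, where $w_\pm=1-t^2+\big(t\pm\sqrt{1-3t^2+3t^4}\big)z$. Since $t\le0$, the slope of $w_+$ is the smaller in absolute value. Hence $w_+$ is constant or carries a root of largest modulus, and so is positive on $(-1,1)$. ∎

## §5. Kernels of higher order

For general $p$, the optimal coefficients are given recursively in [2, Sec. 3]. When $p-q$ is even, one more substitution puts them in closed form. We define $h_0$ and $\beta$ as in Sec. 2, using the interior kernel

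$$
\kappa_0=\sum_{j<p}\big(j+\tfrac12\big)P_j^{(q)}(0)\,(P_j-P_p).
$$

By orthogonality, $\kappa_0$ has order $(q,p)$ at $0$. Only indices $j\equiv p \pmod 2$ contribute, so $\kappa_0(\pm1)=0$. These two properties are all that (6) requires. In particular, (6) shows that $B_0(\kappa_0)$ and $\kappa_0^{(p)}$ are nonzero, and (7) follows as before.

**Theorem 2.** *Let $q\ge0$, let $p-q$ be positive and even, let $h>0$, and let $t$ be real. Among all kernels in $L^2[-1,1]$ of order $(q,p)$ at $t$, the leading order EASE (1) has the unique minimizer*

$$
g=\sum_{j<p}\big(j+\tfrac12\big)P_j^{(q)}(t)\,P_j+s\,\big(p+\tfrac12\big)P_p^{(q)}(t)\,P_p,
\qquad s=\frac{(p-q)\beta^{2p+1}}{p+q+1+(p-q)\beta^{2p+1}} .
$$

**Proof.** By orthogonality, $g$ has order $(q,p)$ at $t$, so (8) holds. It remains to show that the bracket in (8) vanishes. From the definition of $g$, and from (3) with $r=P_p$,

$$
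g^{(p)}=s\,\big(p+\tfrac12\big)P_p^{(q)}(t)\,P_p^{(p)},\qquad B_t(g)=(s-1)\,P_p^{(q)}(t)\big/P_p^{(p)}.
$$

Put $a=\langle\kappa_0,P_p\rangle$, so that $\kappa_0^{(p)}=(p+\frac12)\,a\,P_p^{(p)}$. Apply (3) to $\kappa_0$ with $r=zP_p'-qP_p$, and integrate by parts:

$$
(p-q)B_0(\kappa_0)P_p^{(p)}=-\big\langle z\kappa_0'+(q+1)\kappa_0,\;P_p\big\rangle=-(p+q+1)\,a .
$$

The last equality holds because $z\kappa_0'-p\kappa_0$ has degree less than $p$. Equation (7) now gives

$$
\mu=\beta^{2p+1}\,\frac{p-q}{p+q+1}\,\big(p+\tfrac12\big)\big(P_p^{(p)}\big)^2 .
$$

The bracket is therefore a multiple of $s+\beta^{2p+1}\frac{p-q}{p+q+1}(s-1)$, which is zero. ∎

Thus the optimal estimate fits a polynomial of degree $p$ by unweighted least squares, multiplies its top Legendre coefficient by $s$, and differentiates $q$ times.

## §6. Summary

In the continuum limit and on a fixed support, the optimal boundary kernel of order $(q,q+2)$ follows from three substitutions in (3). The Legendre polynomials verify the moment conditions. The polynomial $z\kappa_0'-q\kappa_0$ eliminates the reference halfwidth. The candidate kernel itself proves that it is the unique minimizer of the leading order EASE. One further substitution extends the formula to all orders $(q,p)$ with $p-q$ even.
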